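# DD-Classifier: A Short Proof of Bayes Consistency for Elliptical Location Models with Equal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Cuesta-Albertos and Liu showed that the expected misclassification rate of their *DD*-classifier tends to the Bayes risk for two equally likely, strictly unimodal elliptical populations that differ only in location. Their theorem covers polynomials of any fixed degree and the Mahalanobis, half-space, simplicial and projection depths. We give a short proof of it. After a fixed number of observations are left out, a determinant shows that the classifier cannot profit from the reuse of the training sample. No compactness argument, Skorohod representation or uniqueness of the optimal rule is needed. The proof applies in every dimension, including univariate cases where a condition used in the original proof fails.

Key words: Bayes risk, classification, data depth, *DD*-classifier, general position, symmetrization.

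## 1 Introduction

Classification is a natural application of data depth. The simplest depth rule assigns an observation to the group in which it lies deepest (Liu (1990), Ghosh and Chaudhuri (2005)). In the *DD*-plot of Liu et al. (1999), this rule separates the groups by the diagonal. Li, Cuesta-Albertos and Liu (2012), henceforth LCL, replaced the diagonal by the polynomial curve with the smallest training error. Their main result is that this *DD*-classifier asymptotically attains the Bayes risk in a strictly unimodal elliptical location model with equal priors. It is Theorem 6 in their manuscript, whose numbering we use when citing them.

The difficulty is that the training sample determines both the curve and the coordinates in which the curve is drawn. The points of the *DD*-plot are therefore dependent, and the usual uniform law of large numbers does not apply to them directly.

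LCL meet this difficulty by proving that the fitted rule itself converges. They establish compactness of the family of rules through a case analysis of diverging coefficients. They then construct Skorohod representations of the empirical distributions and identify the limits of subsequences of minimizers. This route assumes that the optimal rule is unique and that polynomial curves have probability zero in the population *DD*-plot. Neither is a hypothesis of the theorem, and the second can fail under its hypotheses (Remark 5).

We know of no other proof of the theorem. Lange et al. (2014) give a brief symmetry argument for an analogous statement about a different separator, without estimating the gap between training and test errors. Gismondi et al. (2026) study consistency for a local depth on the sphere.

In this paper we compare training and test errors directly. Deleting a fixed number of observations makes their positions in the *DD*-plot conditionally independent, and moves each of them along a short segment. A polynomial with $k$ free coefficients is unlikely to meet $k+1$ such segments, because a certain determinant would have to vanish. Thus the deletion changes only a bounded number of their labels, whichever curve is used. The classical symmetrization argument then finishes the proof.

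Symmetrization is due to Vapnik and Chervonenkis (1971). Combining it with the stability of a data-dependent family of rules is an idea of Foster et al. (2019), and our reduction to a small block of observations is closest to a bound of Tuci et al. (2025). Their general bounds take stability as an assumption. Our contribution is the determinant argument, which supplies the stability needed for the *DD*-classifier.

Section 2 recalls the depths and Section 3 the classifier. Section 4 states two lemmas and the theorem, and Section 5 compares the two approaches. The proofs are collected in the Appendix.

## 2 Background Material on Data Depth

Let $\{X_i\}$ and $\{Y_i\}$ be independent i.i.d. sequences from distributions $F$ and $G$ on $\mathbb R^d$, $d\ge1$. The training samples are $\mathbf X=\{X_1,\dots,X_m\}$ and $\mathbf Y=\{Y_1,\dots,Y_n\}$, with empirical distributions $F_m$ and $G_n$. Limits in $N=(m,n)$ are taken along an arbitrary sequence with $\min(m,n)\to\infty$.

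Throughout, $D_F(x)$ is one of the following depths.

- *Mahalanobis depth:* $[1+(x-\mu_F)'\Sigma_F^{-1}(x-\mu_F)]^{-1}$, where $\mu_F$ and $\Sigma_F$ are the mean and covariance of $F$. This definition presupposes finite second moments.
- *Half-space depth:* the infimum of $F(H)$ over closed half-spaces $H$ containing $x$.
- *Simplicial depth:* the probability that the closed simplex with vertices $X_1,\dots,X_{d+1}$ contains $x$.
- *Projection depth:* $[1+\sup_{e}|e'x-\mathrm{Med}(e'X_1)|/\mathrm{MAD}(e'X_1)]^{-1}$, where $e$ ranges over unit vectors and MAD is the median absolute deviation.

The sample depth $D_{F_m}$ uses, respectively, the sample moments, $F_m$, the $\binom m{d+1}$ sample simplices, and the sample median and MAD. It takes values in $[0,1]$ and does not depend on the order of the observations.

We assume that the priors are equal and that $F$ and $G$ have densities

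$$f_i(x)=h(\|x-\mu_i\|^2),\quad i=1,2,\qquad \|x\|^2=x'\Sigma^{-1}x. \tag{2.1}$$

Here $\Sigma$ is positive definite and $h$ is strictly decreasing, hence positive. This is the model of LCL's Theorem 6, with the normalizing constant absorbed into $h$.

We need two standard facts, which LCL also take from the literature (Liu (1990), Donoho and Gasko (1992), Dümbgen (1992), Zuo and Serfling (2000), Zuo (2003)).

**Proposition 1** *Under (2.1), each of the four depths has the following properties.*

*(a) $D_F(x)=g(\|x-\mu_1\|)$ and $D_G(x)=g(\|x-\mu_2\|)$ for a positive, strictly decreasing function $g$. For Mahalanobis depth $g(t)=1/(1+ct^2)$, and for projection depth $g(t)=1/(1+ct)$, with $c>0$.*

*(b) Almost surely, $D_{F_m}\to D_F$ and $D_{G_n}\to D_G$ uniformly on $\mathbb R^d$.*

## 3 *DD*-classifier

The population and sample *DD*-plots are given by the maps

$$T(x)=(D_F(x),D_G(x)),\qquad T_N(x)=(D_{F_m}(x),D_{G_n}(x)).$$

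Fix a degree $k\ge1$, and put $r_{\mathbf a}(u)=\sum_{i=1}^k a_iu^i$ for $\mathbf a\in\mathbb R^k$. LCL's family $\Gamma$ contains two kinds of rules, with the value 1 meaning "assign to $G$":

- the polynomial rules $C_{\mathbf a}(u,v)=I_{\{v>r_{\mathbf a}(u)\}}$;
- the interval rules $C(u,v)=I_{\{u\in J\}}$, where $J$ is a union of at most $k$ intervals.

The *boundary* of a rule is the graph of $r_{\mathbf a}$ in the first case. In the second it consists of the at most $2k$ vertical lines through the endpoints of the intervals. A rule is constant on any segment that misses its boundary. For $\mathbf a_1=(1,0,\dots,0)$, the rule $C_{\mathbf a_1}$ is the maximum depth rule.

The empirical and conditional misclassification rates of $C\in\Gamma$ are

$$\hat\Delta_N(C)=\frac1{2m}\sum_{i=1}^m C(T_N(X_i))+\frac1{2n}\sum_{i=1}^n\big[1-C(T_N(Y_i))\big],$$

$$\Delta_N(C)=\frac12\int C(T_N(x))\,dF(x)+\frac12\int\big[1-C(T_N(x))\big]\,dG(x).$$

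The population rate $\Delta(C)$ is defined like $\Delta_N(C)$, with $T$ in place of $T_N$. In LCL's formula (3.2), a $Y_i$ plotted exactly on the polynomial curve is not counted as an error. Our results hold under either convention.

The *DD*-classifier $\hat C_N$ minimizes $\hat\Delta_N$, either over $\Gamma$ or over the polynomial rules. Rules chosen from the data are understood to be chosen measurably.

## 4 Properties of *DD*-classifier

Fix an integer $s\ge1$. Let $\xi_j=X_j$ for $j\le s$, and let $\xi_{s+1},\dots,\xi_{2s}$ be new independent observations from $F$. Let $T_N^*$ be the map $T_N$ recomputed without $X_1,\dots,X_s$, so that $T_N^*$ is independent of the $\xi_j$. Denote by $L_j$ the closed segment joining $T_N(\xi_j)$ to $T_N^*(\xi_j)$.

**Lemma 2** *Assume (2.1) with $\mu_1\ne\mu_2$. For each fixed $s$, with probability tending to one, no boundary of a rule in $\Gamma$ meets more than $2k$ of the segments $L_1,\dots,L_{2s}$. The same holds when the construction uses $G$ and $\mathbf Y$ instead of $F$ and $\mathbf X$.*

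It follows that the training error of any fitted rule is close to its test error.

**Lemma 3** *Assume (2.1) with $\mu_1\ne\mu_2$. For any rules $\hat C_N\in\Gamma$ chosen from the training samples,*

$$E\big|\hat\Delta_N(\hat C_N)-\Delta_N(\hat C_N)\big|\to0.$$

LCL's theorem is a direct consequence, and exact minimization is not required.

**Theorem 4** *Assume (2.1) and equal priors, with any $d\ge1$ and any fixed $k\ge1$. Let the depth be half-space, simplicial, projection or (when it is defined) Mahalanobis depth. Let $\hat C_N$ be the DD-classifier or, more generally, any rule in $\Gamma$ chosen from the training samples so that $\hat\Delta_N(\hat C_N)\le\hat\Delta_N(C_{\mathbf a_1})$. Then, as $\min(m,n)\to\infty$,*

$$E\big(\Delta_N(\hat C_N)\big)\to\Delta(C_{\mathbf a_1}),$$

*and $\Delta(C_{\mathbf a_1})$ is the Bayes risk.*

**Remark 5** LCL's proof relies on their condition (4.1), which says that every set $\{D_G=r_{\mathbf a}(D_F)\}$ has probability zero. This can fail under (2.1) even when $\mu_1\neq\mu_2$. Take $d=1$, half-space depth, and standard Laplace distributions centered at $0$ and $\mu>0$. Then $D_F(x)=e^{-|x|}/2$ and $D_G(x)=e^{-|x-\mu|}/2$. Thus $D_G\le e^\mu D_F$, with equality on $[\mu,\infty)$.

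In this example Lemma 3 cannot be deduced from uniform consistency alone. The estimators $D_F(x)+m^{-1}I_{\{x\in\mathbf X\}}$ and $D_G(x)+n^{-1}I_{\{x\in\mathbf Y\}}$ are uniformly consistent. With them, the rule $I_{\{v>e^\mu u\}}$ has test error $1/2$, but its training error is asymptotically at most $1/4$. This is why the proof of Lemma 2 has a second case, which uses the fluctuations of the actual sample depths.

## 5 Concluding Remarks

Theorem 4 concerns error rates, and the simplification comes from working only with error rates. We never take a limit of fitted rules. Consequently the polynomial coefficients need no control, the optimal rule need not be unique, and LCL's Lemma 2, Lemma 4 and Theorem 5 are not used. If their condition (4.1) is granted, our proof of Lemma 2 ends with the first sentence of Case 1. The rest of that proof checks the condition or does without it.

We do not recover the almost sure convergence of $\hat C_N$ in LCL's Theorem 5, which is a separate statement with its own assumptions. On the other hand, Theorem 4 covers any numerical search whose output does no worse than the diagonal on the training data. It also covers minimization after any data-driven choice of the degree from $\{1,\dots,k\}$.

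## 6 Appendix

**Proof of Proposition 1** These facts are known, and we recall the arguments only for completeness. By affine invariance, take $\Sigma$ to be the identity.

(a) Invariance under rotations and translations gives a common radial function $g$. The two formulas follow from the definitions. For half-space depth, $g(t)=P\{e'(X_1-\mu_1)\ge t\}$ for any unit vector $e$, and this is strictly decreasing because $f_1>0$.

For simplicial depth we follow Liu (1990). Let $x$ and $y$ lie on a ray from $\mu_1$, with $y$ farther out. Counting the exits from and entries into the random simplex along the segment from $x$ to $y$ gives

$$D_F(x)-D_F(y)=(d+1)\,E\big[I_A\,(2F(H)-1)\big].$$

Here $A$ is the event that the facet with vertices $X_1,\dots,X_d$ crosses the segment, and $H$ is the side of its hyperplane that contains $x$. On $A$, the center $\mu_1$ is almost surely interior to $H$, so $F(H)>1/2$. Since $P(A)>0$, $g$ is strictly decreasing, and therefore positive.

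(b) For half-space and simplicial depth, this is the uniform strong law of Donoho and Gasko (1992) and Dümbgen (1992), respectively. For Mahalanobis depth, the sample moments converge almost surely. For projection depth, the Glivenko–Cantelli theorem for half-spaces shows that the sample medians and MADs converge uniformly in $e$, since all $e'(X_1-\mu_1)$ have the same continuous, strictly increasing distribution function.

In the last two cases, write the population and sample depths as $1/(1+O)$ and $1/(1+O_m)$. Then $|O_m-O|\le\eta_m(1+O)$ on $\mathbb R^d$, where $\eta_m\to0$ almost surely. Hence the depths differ by at most $\eta_m$. ∎

**Proof of Lemma 2** Write $w_j=(u_j,v_j)=T(\xi_j)$. By Proposition 1, almost surely each $L_j$ shrinks to $w_j$. The $u_j$ are positive, independent and atomless, hence almost surely distinct. So eventually no vertical line meets two of the segments, which settles the interval rules.

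For polynomial rules, by a union bound, it suffices to show that any $k+1$ specified segments are met by a common graph with probability tending to zero. Relabel them $L_0,\dots,L_k$.

Given $k+1$ points of the plane, let $Q$ be the determinant having one row $(v,u,u^2,\dots,u^k)$ for each point $(u,v)$. It vanishes whenever the points lie on the graph of some $r_{\mathbf a}$. We therefore need only show that $P(A_N)\to0$, where

$$A_N=\{Q\text{ has a zero in }L_0\times\dots\times L_k\}.$$

The Vandermonde determinant $V=\det(u_j^i)_{i,j=1}^k$ is nonzero, so exactly one polynomial $r=r_{\mathbf a}$ passes through $w_1,\dots,w_k$. It is independent of $\xi_0$, and a column operation gives

$$Q\big((u,v),w_1,\dots,w_k\big)=V\,\big(v-r(u)\big). \tag{6.1}$$

*Case 1: $d\ge2$, or the depth is Mahalanobis or projection depth.* By (6.1) and the continuity of $Q$, it is enough that $Z=\{x:D_G(x)=r(D_F(x))\}$ have probability zero for each fixed $r$. We check that $Z$ is Lebesgue null.

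If $d\ge2$, then on each sphere $\|x-\mu_1\|=\rho$ the equation defining $Z$ allows at most one value of $\|x-\mu_2\|$. Since $\mu_1\neq\mu_2$, it describes a null subset of that sphere. Now integrate over $\rho$.

If $d=1$, consider any of the three intervals into which $\mu_1$ and $\mu_2$ divide the line. There the formulas in Proposition 1(a) make $D_F$ and $D_G$ rational functions, and $D_G$ has a pole in $\mathbb C$ which is not a pole of $D_F$. Hence $D_G-r(D_F)$ is a nonzero rational function, and $Z$ is finite.

*Case 2: $d=1$, with half-space or simplicial depth.* Here we show that the segments have length $O(1/m)$, whereas $Q$ fluctuates on the larger scale $m^{-1/2}$.

Identify distributions with their distribution functions. Put $\psi(z)=\min(z,1-z)$ for half-space depth and $\psi(z)=2z(1-z)$ for simplicial depth. Then $D_F=\psi(F)$ and, as there are almost surely no ties, $D_{F_m}=\psi(F_m)+O(1/m)$ uniformly. The empirical distribution function $F^*$ of $X_{s+1},\dots,X_m$ satisfies $|F^*-F_m|\le s/m$. So all of $L_j$ lies within $O(1/m)$ of $(\psi(F^*(\xi_j)),D_{G_n}(\xi_j))$. Set

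$$q_N(z_0,\dots,z_k)=Q\Big(\big(\psi(z_j),D_{G_n}(\xi_j)\big)_{j=0}^k\Big),\qquad \hat t_j=F^*(\xi_j),\qquad t_j=F(\xi_j).$$

Since $Q$ is Lipschitz on bounded sets, $A_N$ implies $|q_N(\hat t)|\le K/m$ for a constant $K=K(k,s)$.

Condition on $\xi_0,\dots,\xi_k$ and on the sequence $\{Y_i\}$. This fixes $q_N$ and $t$, and leaves the law of $F^*$ unchanged. Almost surely, the $t_j$ are distinct and differ from $0$, $1/2$ and $1$, and $D_{G_n}(\xi_j)\to v_j$. Also $r'(u_0)\ne0$ almost surely, because $r(0)=0<r(u_1)$ and $u_0$ is atomless and independent of $r$.

Thus $\nabla q_N$ converges uniformly near $t$ to a continuous limit. By (6.1), the $z_0$-component of that limit at $t$ is

$$-V\,r'(u_0)\,\psi'(t_0)\ne0. \tag{6.2}$$

The vector $\sqrt m(\hat t-t)$ is asymptotically normal, with the nonsingular covariance matrix $(\min(t_i,t_j)-t_it_j)_{i,j}$. By the mean value theorem, $\sqrt m\,[q_N(\hat t)-q_N(t)]$ has a nondegenerate normal limit, so its distribution function converges uniformly to a normal one. On $A_N$ this variable lies in a nonrandom interval of length $2K/\sqrt m$. The conditional probability of this tends to zero, and bounded convergence gives $P(A_N)\to0$.

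When the construction uses $G$ and $\mathbf Y$, only Case 2 changes. We condition on $\{X_i\}$ instead of $\{Y_i\}$, replace $m$ by $n$, and define $q_N$ from the points $(D_{F_m}(\xi_j),\psi(z_j))$, with $t_j=G(\xi_j)$. The derivative (6.2) becomes $V\psi'(t_0)\neq0$. ∎

**Proof of Lemma 3** We show that $E|R_N|\to0$, where

$$R_N=\frac1m\sum_{i=1}^m\hat C_N(T_N(X_i))-\int\hat C_N(T_N(x))\,dF(x).$$

The term for $G$ is treated in the same way. Fix $s$, and for a map $S:\mathbb R^d\to[0,1]^2$ put

$$\Phi(S)=\max_{C\in\Gamma}\Big|\frac1s\sum_{j=1}^s\big[C(S(\xi_j))-C(S(\xi_{s+j}))\big]\Big|\le1.$$

Draw $i_1,\dots,i_s$ at random without replacement from $\{1,\dots,m\}$. Given the training samples, $R_N$ is the conditional mean of

$$\frac1s\sum_{j=1}^s\big[\hat C_N(T_N(X_{i_j}))-\hat C_N(T_N(\xi_{s+j}))\big].$$

Bound the absolute value of this average by its maximum over $\Gamma$. Since $T_N$ is symmetric in the $X_i$, we obtain $E|R_N|\le E\Phi(T_N)$.

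On the event of Lemma 2, each $C\in\Gamma$ satisfies $C(T_N(\xi_j))=C(T_N^*(\xi_j))$ for all but at most $2k$ indices $j$. Hence

$$E|R_N|\le E\Phi(T_N^*)+2k/s+o(1). \tag{6.3}$$

The other convention for ties affects only indices for which $L_j$ meets the boundary of $C$, so it too yields (6.3).

The rules in $\Gamma$ label any $p$ points in at most $2(p+1)^{2k}$ ways. Indeed, $k$ intervals give at most $(p+1)^{2k}$ labelings. The polynomial labelings are determined by the signs of $p$ affine functions of $\mathbf a\in\mathbb R^k$. The maximal number of such sign patterns satisfies $M(p,k)\le M(p-1,k)+2M(p-1,k-1)$, so by induction it is at most $(2p+1)^k\le(p+1)^{2k}$.

Because $T_N^*$ is independent of the i.i.d. $\xi_j$, exchanging $\xi_j$ with $\xi_{s+j}$ does not change the law of $\Phi(T_N^*)$. We may therefore multiply its $s$ summands by independent fair signs $\varepsilon_j$. For a finite set $B\subset[-1,1]^s$, Hoeffding's lemma gives

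$$E\max_{b\in B}\Big|\sum_{j=1}^s\varepsilon_jb_j\Big|\le\sqrt{2s\log(2|B|)}$$

(Devroye and Lugosi (2001), Chapter 2). Apply this conditionally on the $2s$ points $T_N^*(\xi_j)$. Then (6.3) yields

$$\limsup_N E|R_N|\le\sqrt{\frac{2\log\big(4(2s+1)^{2k}\big)}{s}}+\frac{2k}s.$$

Letting $s\to\infty$ completes the proof. ∎

**Proof of Theorem 4** If $\mu_1=\mu_2$, every rule has $\Delta_N=\Delta=1/2$. Suppose that $\mu_1\ne\mu_2$.

Assigning a set $A$ to $G$ gives the error rate

$$\tfrac12F(A)+\tfrac12G(A^c)\ge\tfrac12\int\min(f_1,f_2),$$

with equality for $A=\{f_2>f_1\}$. By Proposition 1(a), this set is $\{D_G>D_F\}$. So $\Delta(C_{\mathbf a_1})$ is the Bayes risk, and $\Delta_N(\hat C_N)\ge\Delta(C_{\mathbf a_1})$.

The set $\{D_F=D_G\}$ is a hyperplane, so $T(X_1)$ and $T(Y_1)$ are almost surely off the diagonal. By Proposition 1(b), they are the limits of $T_N(X_1)$ and $T_N(Y_1)$. Exchangeability within each sample and bounded convergence now give $E\hat\Delta_N(C_{\mathbf a_1})\to\Delta(C_{\mathbf a_1})$. By Lemma 3,

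$$\Delta(C_{\mathbf a_1})\le E\Delta_N(\hat C_N)=E\hat\Delta_N(\hat C_N)+o(1)\le E\hat\Delta_N(C_{\mathbf a_1})+o(1)=\Delta(C_{\mathbf a_1})+o(1).\qquad∎$$
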